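\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\setlist[itemize,1]{label=--}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Proof that Infinitesimal Gradient Boosting\\ Is a Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree ensembles define kernels, and hence geometries on spaces of predictors. \citet{DDD25} showed that infinitesimal gradient boosting is the gradient flow of the risk on a Hilbert manifold built from these kernels. We give a short, self-contained proof of this theorem. It rests on one operator, which acts on the Reproducing Kernel Hilbert Space (RKHS) of totally random trees and is a smooth function of the residual. The metric is the inverse of this operator, and the boosting direction is the image under it of a totally random forest. The regularity of both then follows by composition. The proof covers finite samples and populations, including unbounded kernels, and needs fewer hypotheses on the loss. The variational characterization of Random Forests is obtained along the way.
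\end{abstract}

\tableofcontents

\section{Introduction}

Random Forests \citep{B01} average randomized regression trees, whereas Gradient Boosting \citep{F01} adds them one at a time, fitting each tree to the current residual. The two methods meet when the learning rate tends to zero. Boosting then follows a differential equation whose vector field is an infinite forest fitted to the residual. This limit, called \emph{infinitesimal gradient boosting}, was introduced by \citet{DD24a,DD24b}.

\subsection{Boosting as a gradient flow}

The forest $\bar T(F)$ grown at a predictor $F$ has a kernel, and therefore an inner product $\langle\cdot,\cdot\rangle_F$. \citet[Section~3.4]{DDD25} prove that infinitesimal gradient boosting is the gradient flow of the risk for this family of inner products. The difficulty is that the law of the trees changes with $F$. One has to show that the inner products live on a common space and vary differentiably, and that the flow is well posed there.

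Let $\cH$ be the RKHS of totally random trees, $i$ its natural map into the square-integrable functions of the data, and $r_F$ the residual. We construct a positive operator $B_F$ on $\cH$ such that
\begin{equation}\label{eq:key}
\langle G,G'\rangle_F=\langle B_F^{-1}G,G'\rangle_{\cH},
\qquad
\bar T(F)=B_F\,i^*r_F .
\end{equation}
The theorem is read off from these two identities.

\subsection{Contributions}

The theorem belongs to \citet{DDD25}. Our contribution is a simpler proof, which differs from theirs in two ways.
\begin{itemize}
\item \textbf{We compute the inverse of the metric.} The metric depends nonlinearly on the law of the trees, but its inverse $B_F$ depends on it linearly. This removes the minimal representatives, the kernel comparison theorem and the $F$-dependent projections of the original proof, together with its appendix on Hilbert space theory.
\item \textbf{We take the residual as the variable.} Split scores are bounded quadratic forms in the residual, so $B_F$ is a $C^\infty$ function of $r_F$. This removes the uniform Taylor expansions of the scores and the separate Lipschitz estimates for the vector field.
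\end{itemize}
Beyond basic functional analysis and integration, we use only the correspondence between kernels and RKHSs and the Picard--Lindel\"of theorem.

\subsection{Related works}

The proof of \citet{DDD25} is the only earlier one that we know. \citet{DD26} build on their framework to obtain a central limit theorem, under a standing assumption of bounded continuous kernels. Earlier, \citet{UBP23} wrote least-squares boosting over a finite set of oblivious trees as a kernel iteration. They already use kernels weighted by inverse leaf size, one depending on the predictor and one fixed.

Our ingredients have known origins. The adjoint of the map from an RKHS into $L^2$ is classically the kernel integral operator \citep[Chapter~4]{SC08}. Its consequence for forests, Lemma~\ref{lem:adjoint}, is in substance in \citet[Section~2]{DDD25}. The likelihood ratio in Lemma~\ref{lem:softmax} is the integrand of the density formula of \citet[Proposition~2.1]{DD24a}, and \citet[Section~5.4.2]{DD26} also work on the space of all candidate splits. We reprove both facts.

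Describing a change of kernel by a positive operator goes back to \citet{A50}. Our $B_F$ is a Toeplitz operator, that is, a compressed multiplication operator. Such operators are used for weighted Bergman kernels \citep{E08}, where the weight is placed on the norm and the inverse appears in the kernel; here the roles are exchanged. Finally, the inverse of the metric is known in the theory of gradient systems as the Onsager operator, and its additivity is a familiar reason to prefer it \citep[Section~2]{HHMM16}.

\subsection{Outline}

Section~\ref{sec:RKHS} states two lemmas on random partitions. Section~\ref{sec:IGB} describes the boosting model and states the theorem, and Section~\ref{sec:discussion} comments on its scope. The whole proof is in Sections~\ref{sec:proofs-1} and~\ref{sec:proofs-2}. The Appendix contains two complements that the proof does not use.

\subsection{Notation}

The data distribution $\P$ is any probability measure on $[0,1]^p\times\mathbb{R}$, empirical or not, with generic point $(x,y)$. We write $\P[f]=\int f\,\rmd\P$, and $\P(A)=\P[\1_A(x)]$ for $A\subset[0,1]^p$. The norm of $L^2(\P)$ is $\|\cdot\|_2$, and $L^2\subset L^2(\P)$ is the closed subspace of functions of $x$ alone. The symbols $\mathbb{P}$ and $\E$ refer to the randomness of the trees. A \emph{cell} is a product of nonempty intervals $[a_j,b_j)\subset[0,1]$, $1\le j\le p$, closed on the right when $b_j=1$. Random cells are described by their corners, so the expressions below are jointly measurable.

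\section{The RKHS associated with a reweighted partition}\label{sec:RKHS}

\subsection{The forest as an adjoint}

For a finite family $\pi$ of disjoint cells and $f\in L^2(\P)$, set
\[
T_\pi f=\sum_{A\in\pi}\frac{\P[f\1_A]}{\P(A)}\,\1_A,
\qquad
k_\pi(z,z')=\sum_{A\in\pi}\alpha(A)^2\,\1_A(z)\1_A(z').
\]
Here $0/0=0$, and $\alpha(A)$ equals $\P(A)^{-1/2}$ if $\P(A)>0$ and $1$ otherwise. The operator $T_\pi$ is an orthogonal projection in $L^2(\P)$. When $\pi$ is a partition of $[0,1]^p$, the function $T_\pi f$ is the regression tree with leaves $\pi$ and response $f$.

Let $\mu$ be the law of a random partition into cells, with $\int|\pi|\,\mu(\rmd\pi)<\infty$. Its \emph{Random Forest kernel} is
\[
k_\mu=\int k_\pi\,\mu(\rmd\pi),\qquad\text{on the domain } D_\mu=\{z: k_\mu(z,z)<\infty\}.
\]
By \citet{A50}, exactly one Hilbert space $\cH_\mu$ of functions on $D_\mu$ contains the sections $k_\mu(\cdot,z)$ and satisfies $\langle G,k_\mu(\cdot,z)\rangle_{\cH_\mu}=G(z)$ for all $G\in\cH_\mu$ and $z\in D_\mu$. The sections span a dense subspace of $\cH_\mu$.

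\begin{lemma}\label{lem:adjoint}
We have $\P[k_\mu(x,x)]<\infty$, so that $\P(D_\mu)=1$. The map $i_\mu:\cH_\mu\to L^2(\P)$ sending a function to its class is bounded, and its adjoint is the infinite forest:
\[
(i_\mu^*f)(z)=\int T_\pi f(z)\,\mu(\rmd\pi),\qquad f\in L^2(\P),\ z\in D_\mu .
\]
\end{lemma}

This already gives the variational theorem of \citet[Section~2.4]{DDD25}.

\begin{corollary}\label{cor:variational}
If $\P[y^2]<\infty$, the forest $\int T_\pi y\,\mu(\rmd\pi)$ is the only minimizer of $G\mapsto\|G\|_{\cH_\mu}^2-2\P[yG(x)]$ on $\cH_\mu$.
\end{corollary}

\subsection{Reweighting the partition}

Let $\Pi=\{A_1,\dots,A_N\}$ be a random partition into $N$ cells, defined on a probability space $(\Omega,\mathbb{P})$. Write $k=\E[k_\Pi]$, $D$ and $\cH$ for its kernel, domain and RKHS. The next lemma describes the effect of multiplying $\mathbb{P}$ by a weight.

\begin{lemma}\label{lem:reweight}
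The space $\cH$ contains the constants. There is a linear map $w\mapsto B(w)$ from $L^\infty(\Omega)$ to the self-adjoint operators on $\cH$, with $\|B(w)\|\le\|w\|_\infty$, that has the following property. If $w\ge c$ for a constant $c>0$, then $B(w)$ is invertible, the kernel $k^w=\E[w\,k_\Pi]$ has domain $D$, and its RKHS is $\cH$ with the equivalent inner product $\langle B(w)^{-1}\cdot,\cdot\rangle_\cH$.
\end{lemma}

\section{The gradient flow associated with softmax boosting}\label{sec:IGB}

\subsection{Softmax trees}

Fix a depth $d\ge1$, a number of candidates $K\ge1$ and a parameter $\beta\ge0$, and put $N=2^d$. A \emph{split} $(j,u)\in\{1,\dots,p\}\times(0,1)$ cuts a cell $A$ into
\[
A'=A\cap\{x_j<a_j+u(b_j-a_j)\}\qquad\text{and}\qquad A''=A\setminus A'.
\]
Its \emph{score} for a response $f\in L^2(\P)$ is
\begin{equation}\label{eq:score}
\Delta(f)=\frac{\P[f\1_{A'}]^2}{\P(A')}+\frac{\P[f\1_{A''}]^2}{\P(A'')}=\|T_{\{A',A''\}}f\|_2^2 .
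\end{equation}
The softmax tree is grown from $[0,1]^p$ down to depth $d$. At each of its $N-1$ internal nodes, $K$ independent uniform splits are drawn, and one of them is selected with probability proportional to $e^{\beta\Delta(f)}$. Let $\mu_f$ be the law of the resulting partition. For $f=0$ all scores vanish, so $\mu_0$ is the law of the totally random tree.

\begin{lemma}\label{lem:softmax}
There are a probability space $(\Omega,\mathbb{P})$, a random partition $\Pi$ with law $\mu_0$, and a $C^\infty$ map $w:L^2(\P)\to L^\infty(\Omega)$ such that, for every $f$, the law of $\Pi$ under $w(f)\,\rmd\mathbb{P}$ is $\mu_f$, and
\[
e^{-\beta(N-1)\|f\|_2^2}\le w(f)\le K^{N-1}.
\]
\end{lemma}

From now on, $k$, $D$, $\cH$ and $i$ are the objects of Section~\ref{sec:RKHS} attached to $\mu_0$.

\subsection{Infinitesimal gradient boosting}

Let $\ell(z,y)$ be a measurable loss, of class $C^2$ in $z$, such that
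\begin{equation}\label{eq:A}
\P[|\ell(0,y)|]<\infty,\qquad \P[\partial_1\ell(0,y)^2]<\infty,\qquad \Lambda:=\sup_{z,y}|\partial_1^2\ell(z,y)|<\infty. \tag{$A$}
\end{equation}
A predictor $F\in L^2$ has risk $R(F)=\P[\ell(F(x),y)]$ and residual $r_F=-\partial_1\ell(F(x),y)$. By Taylor's formula, $R(F)$ is finite, $r_F\in L^2(\P)$, and for $F,G\in L^2$,
\begin{equation}\label{eq:taylor}
\|r_{F+G}-r_F\|_2\le\Lambda\|G\|_2,
\qquad
\big|R(F+G)-R(F)+\P[r_FG]\big|\le\tfrac{\Lambda}{2}\|G\|_2^2 .
\end{equation}
The \emph{softmax gradient forest} at $F$ is
\[
\bar T(F)(z)=\int T_\pi r_F(z)\,\mu_{r_F}(\rmd\pi).
\]
We write $\cH_F$ for the RKHS attached to $\mu_{r_F}$, and $\langle\cdot,\cdot\rangle_F$ for its inner product. In \citet{DDD25}, the spaces $\cH$ and $\cH_F$ are called $\cH_\P^0$ and $\cH_{\P,F}$.

\begin{definition}\label{def:igb}
Let $\hat F_0$ be a constant minimizing $R$ among constants. The \emph{infinitesimal gradient boosting process} $(\hat F_t)_{t\ge0}$ is the curve in $\mathcal{C}([0,1]^p,\mathbb{R})$ that starts at $\hat F_0$ and solves $\rmd\hat F_t/\rmd t=\bar T(\hat F_t)$ in that space.
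\end{definition}

As in \citet{DDD25}, the definition presupposes that the constant and the curve exist. Appendix~\ref{app:existence} gives a sufficient condition for the existence of the curve.

\subsection{The Hilbert manifold and its gradient flow}

\begin{theorem}\label{thm:main}
Under Assumption~\eqref{eq:A}, the following statements hold.
\begin{enumerate}[i)]
\item For every $F\in L^2$, the spaces $\cH_F$ and $\cH$ consist of the same functions on $D$ and have equivalent norms. The map $F\mapsto\langle\cdot,\cdot\rangle_F$ is $C^1$ from $\cH$ to the Banach space of bounded bilinear forms on $\cH$. It thus makes $\cH$ a Riemannian Hilbert manifold, denoted by $\mathbb{H}$.
\item The risk is Fr\'echet differentiable on $\mathbb{H}$, with Riemannian gradient $\nabla^{\mathbb{H}}R(F)=-\bar T(F)$.
\item For every initial point in $\cH$, the equation
\begin{equation}\label{eq:flow}
\frac{\rmd F_t}{\rmd t}=-\nabla^{\mathbb{H}}R(F_t),\qquad t\ge0,
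\end{equation}
has exactly one solution in $\mathbb{H}$.
\item The infinitesimal gradient boosting process, viewed on $D$, is the solution of~\eqref{eq:flow} that starts at $\hat F_0$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

\paragraph{Hypotheses.} In addition to~\eqref{eq:A}, \citet{DDD25} assume that $\ell$ is convex in $z$ and that the first-order expansion of $\partial_1\ell$ is uniform in $(z,y)$. Neither assumption is needed here, and $\hat F_0$ may be replaced by any constant. For the squared loss, $F\mapsto r_F$ is affine, and the proof shows that the metric is $C^\infty$.

\paragraph{Unbounded kernels.} For $p=d=1$ and a uniform covariate, $k(z,z)=-\log(z(1-z))$ and $D=(0,1)$ \citep[Section~2.3]{DDD25}. So $\cH$ need not embed in $\mathcal{C}([0,1]^p,\mathbb{R})$, and uniqueness in the latter space does not by itself give~iv). We compare the two curves in $L^2$, into which both spaces map. For a sample of size $n$, we have $k\le n$ and $D=[0,1]^p$.

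\paragraph{Regularity off the manifold.} The lemma in \citet[Section~3.3]{DDD25} asserts that the metric is differentiable on all of $L^2$. This is more than the gradient flow theorem requires. We prove it in Appendix~\ref{app:L2}, where we also point out a step of the original argument that needs correction.

\section{Proofs related to Section~\ref{sec:RKHS}}\label{sec:proofs-1}

\begin{proof}[Proof of Lemma~\ref{lem:adjoint}]
The first claim follows by integrating $\P[k_\pi(x,x)]\le|\pi|$. Each $G\in\cH_\mu$ is measurable, as a pointwise limit of combinations of sections, and $G(x)^2\le k_\mu(x,x)\|G\|_{\cH_\mu}^2$. Hence $i_\mu$ is bounded. For $z\in D_\mu$,
\[
(i_\mu^*f)(z)=\langle i_\mu^*f,k_\mu(\cdot,z)\rangle_{\cH_\mu}=\P[f\,k_\mu(x,z)]=\int\P[f\,k_\pi(x,z)]\,\mu(\rmd\pi)=\int T_\pi f(z)\,\mu(\rmd\pi).
\]
Fubini's theorem applies because $k_\pi\ge0$ and both $f$ and $k_\mu(\cdot,z)$ lie in $L^2(\P)$.
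\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variational}]
The objective equals $\|G-i_\mu^*y\|_{\cH_\mu}^2-\|i_\mu^*y\|_{\cH_\mu}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
For $z\in D$, consider the random vector $g_z=(\alpha(A_m)\1_{A_m}(z))_{m\le N}$. Since $\E[g_z\cdot g_{z'}]=k(z,z')$, the assignment $k(\cdot,z)\mapsto g_z$ extends to a linear isometry $V:\cH\to L^2(\Omega;\mathbb{R}^N)$. By the reproducing property, its adjoint is
\[
(V^*g)(z)=\E[g\cdot g_z].
\]
Taking the bounded vector $g=(1/\alpha(A_m))_{m\le N}$ shows that $1\in\cH$.

Define $B(w)=V^*wV$, where $w$ acts by multiplication. This operator is self-adjoint, is linear in $w$, and has norm at most $\|w\|_\infty$. Suppose that $w\ge c>0$. Then $c\,k(z,z)\le k^w(z,z)\le\|w\|_\infty k(z,z)$, so $k^w$ has domain $D$. Also
\[
\langle B(w)G,G\rangle_\cH=\E[w\,|VG|^2]\ge c\,\|G\|_\cH^2 ,
\]
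so $B(w)$ is invertible and $\langle B(w)^{-1}\cdot,\cdot\rangle_\cH$ is an equivalent inner product on $\cH$. Finally, $B(w)k(\cdot,z)=V^*(wg_z)=k^w(\cdot,z)$. Therefore $k^w(\cdot,z)\in\cH$ and
\[
\langle B(w)^{-1}k^w(\cdot,z),G\rangle_\cH=\langle k(\cdot,z),G\rangle_\cH=G(z),\qquad G\in\cH .
\]
This says that $k^w$ is the reproducing kernel of $\cH$ for the new inner product.
\end{proof}

\section{Proofs related to Section~\ref{sec:IGB}}\label{sec:proofs-2}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
Let $(\Omega,\mathbb{P})$ be the product space of $K$ uniform splits at each internal node $v$. Let $\Pi$ be the partition obtained by always using the first split; its law is $\mu_0$. Let $\Delta_v^l(f)$ be the score of the $l$-th split on the cell at node $v$ of this tree, and set
\begin{equation}\label{eq:weight}
w(f)=\prod_v\frac{K\,e^{\beta\Delta_v^1(f)}}{\sum_{l=1}^Ke^{\beta\Delta_v^l(f)}} .
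\end{equation}
Run the softmax algorithm from the root down, and at each node swap the selected candidate into the first position. Given the earlier nodes, the $K$-tuple obtained at $v$ has as density the factor indexed by $v$ in~\eqref{eq:weight}. Indeed, swaps preserve the uniform law, so each of the $K$ possible selections contributes $e^{\beta\Delta_v^1}/\sum_le^{\beta\Delta_v^l}$. Multiplying these conditional densities shows that $\Pi$ has law $\mu_f$ under $w(f)\,\rmd\mathbb{P}$.

By~\eqref{eq:score}, $0\le\Delta_v^l(f)\le\|f\|_2^2$, so each factor lies between $e^{-\beta\|f\|_2^2}$ and $K$. The same inequality says that $\Delta_v^l:L^2(\P)\to L^\infty(\Omega)$ is a bounded quadratic map, hence $C^\infty$. Products, the exponential and inversion are $C^\infty$ in the Banach algebra $L^\infty(\Omega)$, and the denominators in~\eqref{eq:weight} are at least $K$. Thus $w$ is $C^\infty$.
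\end{proof}

We use the Picard--Lindel\"of theorem in its usual global form: \emph{if a vector field $X$ on a Banach space is locally Lipschitz and satisfies $\|X(F)\|\le C(1+\|F\|)$, then exactly one solution on $[0,\infty)$ starts from each point.} To pass from local to global existence, note that Gr\"onwall's inequality bounds a solution, and hence its derivative, on any bounded time interval. The solution then has a limit at the endpoint and can be continued.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $B_F=B(w(r_F))$ for $F\in L^2$. By Lemma~\ref{lem:softmax}, the kernel of $\mu_{r_F}$ is $\E[w(r_F)k_\Pi]$. By Lemma~\ref{lem:reweight}, $\cH_F$ is therefore $\cH$ with the equivalent inner product $\langle B_F^{-1}\cdot,\cdot\rangle_\cH$. Lemma~\ref{lem:adjoint}, applied to $\mu_{r_F}$, gives $\bar T(F)\in\cH$ and
\begin{equation}\label{eq:riesz}
\langle\bar T(F),G\rangle_F=\P[r_FG]=\langle i^*r_F,G\rangle_\cH,\qquad G\in\cH .
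\end{equation}
Hence $\bar T(F)=B_Fi^*r_F$, and both identities in~\eqref{eq:key} hold.

\medskip\noindent\emph{Proof of i).}
The map $f\mapsto B(w(f))^{-1}$ is $C^\infty$, because $w$ and inversion are $C^\infty$ and $B$ is bounded and linear. It remains to see that $F\mapsto r_F$ is $C^1$ from $\cH$ to $L^2(\P)$. With $h_F=\partial_1^2\ell(F(x),y)$, we have
\[
r_{F+G}-r_F=-\int_0^1h_{F+sG}\,G\,\rmd s,
\qquad
\|(h_{F'}-h_F)G\|_2^2\le\P\big[(h_{F'}-h_F)^2k(x,x)\big]\,\|G\|_\cH^2 .
\]
If $F'\to F$ in $\cH$, then $F'\to F$ pointwise on $D$, and the last integral tends to $0$ by dominated convergence, with bound $4\Lambda^2k(x,x)$. So $G\mapsto-h_FG$ is the Fr\'echet derivative at $F$, and it is continuous in $F$ for the operator norm.

\medskip\noindent\emph{Proof of ii).}
By~\eqref{eq:taylor} and the boundedness of $i$, the Fr\'echet derivative of $R$ at $F$ is $G\mapsto-\P[r_FG]$. By~\eqref{eq:riesz}, this is $G\mapsto\langle-\bar T(F),G\rangle_F$.

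\medskip\noindent\emph{Proof of iii).}
The map $\bar T:L^2\to\cH$ is the composition of the Lipschitz map $F\mapsto r_F$ with the map $f\mapsto B(w(f))\,i^*f$. The latter is $C^\infty$ and is bounded in norm by $K^{N-1}\|i\|\,\|f\|_2$. So $\bar T$ is locally Lipschitz with linear growth. The Picard--Lindel\"of theorem thus applies both to the field $\bar T\circ i$ on $\cH$ and to the field $i\circ\bar T$ on $L^2$. By~ii), the first is the field of~\eqref{eq:flow}.

\medskip\noindent\emph{Proof of iv).}
The constant $\hat F_0$ lies in $\cH$ by Lemma~\ref{lem:reweight}. Let $(F_t)$ be the solution of~\eqref{eq:flow} that starts there. The spaces $\cH$ and $\mathcal{C}([0,1]^p,\mathbb{R})$ map continuously into $L^2$, and $\P(D)=1$. The images of $(F_t)$ and $(\hat F_t)$ are therefore integral curves of $i\circ\bar T$ with the same starting point, so they are equal. Since $\bar T(F)$ depends only on the class of $F$ in $L^2$, we get, for every $z\in D$ and $t\ge0$,
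\[
\hat F_t(z)=\hat F_0+\int_0^t\bar T(\hat F_s)(z)\,\rmd s=\hat F_0+\int_0^t\bar T(F_s)(z)\,\rmd s=F_t(z). \qedhere
\]
\end{proof}

\appendix

\section{Theoretical complements}

\subsection{Differentiability of the metric off the manifold}\label{app:L2}

\begin{proposition}\label{prop:L2}
Under Assumption~\eqref{eq:A}, the map $F\mapsto\langle\cdot,\cdot\rangle_F$ is $C^1$ on $L^2$.
\end{proposition}

The argument in \citet[Appendix~A.2]{DDD25} expands $\P[r_{F+G}\1_A]/\sqrt{\P(A)}$ with a remainder $o(\|G\|_2)$ that is uniform in $A$. Such an expansion can fail. Take the logistic loss $\log(1+e^z)-yz$, uniform covariates, $F=0$ and $G=\1_A$. The remainder is then $(\frac34-\frac{e}{1+e})\|G\|_2$, however small $A$ is. We differentiate the score itself instead.

\begin{proof}
By~\eqref{eq:key} and~\eqref{eq:weight}, it suffices to show that each score $S(F)=\|T_\pi r_F\|_2^2$, where $\pi$ is a random pair of cells, is $C^1$ from $L^2$ to $L^\infty(\Omega)$. Put $\gamma_F=-2h_FT_\pi r_F$, so that $\|\gamma_F\|_2\le2\Lambda\|r_F\|_2$ for all $\pi$. Differentiating under the integrals in~\eqref{eq:score} gives
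\[
S(F+G)-S(F)=\int_0^1\P[\gamma_{F+sG}\,G]\,\rmd s .
\]
So we only need $\sup_\pi\|\gamma_{F'}-\gamma_F\|_2\to0$ as $F'\to F$ in $L^2$. For any bounded measurable $\varphi(x,y)$, write
\[
h_{F'}T_\pi r_{F'}-h_FT_\pi r_F=h_{F'}T_\pi(r_{F'}-\varphi)+(h_{F'}-h_F)T_\pi\varphi+h_FT_\pi(\varphi-r_F).
\]
Since $T_\pi$ contracts both $\|\cdot\|_2$ and the supremum norm,
\[
\tfrac12\sup_\pi\|\gamma_{F'}-\gamma_F\|_2\le\Lambda\|r_{F'}-\varphi\|_2+\|\varphi\|_\infty\|h_{F'}-h_F\|_2+\Lambda\|r_F-\varphi\|_2 .
\]
The middle term tends to $0$, by dominated convergence along almost surely convergent subsequences. The right-hand side thus tends to $2\Lambda\|r_F-\varphi\|_2$, which is arbitrarily small for a suitable $\varphi$.
\end{proof}

\subsection{Existence of the process among continuous functions}\label{app:existence}

\begin{proposition}\label{prop:existence}
Assume~\eqref{eq:A}, and that $|\P[\partial_1\ell(0,y)\1_A]|\le M\,\P(A)$ for some $M$ and all cells $A$. Then the equation of Definition~\ref{def:igb} has exactly one global solution in $\mathcal{C}([0,1]^p,\mathbb{R})$ from each initial point.
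\end{proposition}

The condition holds whenever the conditional mean of $\partial_1\ell(0,y)$ given $x$ is bounded, and in particular for every finite sample.

\begin{proof}
For continuous $F$ and $F'$, we have $|T_\pi r_F|\le M+\Lambda\|F\|_\infty$ and $|T_\pi r_F-T_\pi r_{F'}|\le\Lambda\|F-F'\|_\infty$. A fixed point of $[0,1]^p$ almost surely lies on none of the cutting hyperplanes of $\Pi$. Hence $\bar T(F)=\E[w(r_F)T_\Pi r_F]$ is continuous, by dominated convergence. Since $\E[w(f)]=1$, we also have $\|\bar T(F)\|_\infty\le M+\Lambda\|F\|_\infty$ and
\[
\|\bar T(F)-\bar T(F')\|_\infty\le\Lambda\|F-F'\|_\infty+(M+\Lambda\|F\|_\infty)\,\|w(r_F)-w(r_{F'})\|_\infty .
\]
By Lemma~\ref{lem:softmax} and~\eqref{eq:taylor}, $\bar T$ is locally Lipschitz on $\mathcal{C}([0,1]^p,\mathbb{R})$, and the Picard--Lindel\"of theorem applies.
\end{proof}

\end{document}
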